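\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Rate-Distance Outer Bound\\ for List-Decodable Insertion-Deletion Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Haeupler--Shahrasbi outer bound on the rate of codes over a fixed alphabet that are list-decodable from a $\gamma$ fraction of insertions and a $\delta$ fraction of deletions. The bound is the convex interpolation of finitely many explicit curves. We obtain the curves from one count and the interpolation from a pigeonhole argument, which replaces both the two-block expectation calculation and the Hessian analysis of the original proof. The pigeonhole argument uses nothing about the curves. Together with random sampling, it shows that the best achievable rate with polynomial list size is itself a convex function of $(\gamma,\delta)$.
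\end{abstract}

\section{Introduction}

Insertions and deletions shift the positions of the symbols that they leave intact, which makes them harder to analyze than substitutions. One basic question that remains open is how large the rate of a code can be if it has to withstand given fractions of both kinds of error. We consider this question for list-decoding over an alphabet $[q]$ of fixed size $q\ge2$. All logarithms are to base $q$.

Let $\gamma\ge0$ and $0\le\delta\le1$. A word $x\in[q]^n$ \emph{$(\gamma,\delta)$-reaches} a word $z$ if at most $\gamma n$ insertions and at most $\delta n$ deletions turn $x$ into $z$. A code $C\subseteq[q]^n$ is \emph{$(\gamma,\delta,L)$-list-decodable} if no word is reached by more than $L$ codewords. The \emph{rate} of a family of codes $C_n$ with increasing block lengths $n$ is $\lim\frac1n\log|C_n|$. The \emph{capacity} $R_q(\gamma,\delta)$ is the supremum of the rates of families that are list-decodable with $L$ polynomial in $n$.

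Haeupler and Shahrasbi~\cite{HS} proved an outer bound on $R_q$ that covers insertions and deletions together. For each $\delta\in\{0,\frac1q,\dots,\frac{q-1}q\}$ they bound the rate by an explicit function of $\gamma$. This gives $q$ curves in $(\gamma,\delta,\text{rate})$-space, which they call \emph{spokes}. Their main theorem says that convex combinations of points on the spokes are outer bounds too. They single out this step as the difficult one, and point out that no general principle was known that allows outer bounds to be interpolated.

\subsection{Our Results}

We give a simpler proof of this theorem (Theorem~\ref{thm:main}). It covers every $q$, every pair of spokes, every division of the insertions between them, and every list size $q^{o(n)}$.

The idea is to ask a different question. Given an arbitrary \emph{multiset} of words, what fraction of it can the adversary send to one and the same received word? Answers to this question multiply. The adversary first makes many words agree on their first block, and then makes many of the survivors agree on their second block. So the exponent $E(\gamma,\delta)$ of the guaranteed fraction is convex (Lemma~\ref{lem:convex}). It remains to bound $E$ on a single spoke, which is a standard count (Lemma~\ref{lem:spoke}). These two lemmas are the whole proof.

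We add two complements, neither of which is needed for that proof. Theorem~\ref{thm:opt} finds the best convex combination of spoke points and expresses it through a single parameter. Theorem~\ref{thm:capacity} shows that $E=R_q$. Hence, for polynomial list size, \emph{any} outer bounds may be interpolated, however they were obtained. To our knowledge this has not been observed before. We make no such claim for unique decoding or for a fixed list size.

\subsection{Related Work}

\subsubsection{Insertion-Only, Deletion-Only and Zero-Rate Cases}

Haeupler, Shahrasbi and Sudan~\cite{HSS} proved the cases $\gamma=0$ and $\delta=0$ of the bound. For deletions they used \emph{alphabet reduction}, in which the adversary removes the rarest symbols. For insertions they computed the expected number of codewords contained in a random word. Guruswami, Haeupler and Shahrasbi~\cite{GHS} determined the region where $R_q>0$. Recently, Con, Doron and Ribeiro~\cite{CDR} showed that the insertion-only bound is tight for $q=2$, and they improved the binary deletion-only bound. They also present the binary insertion-only bound as an average of supersequence counts, and Lemma~\ref{lem:spoke} follows that presentation.

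\subsubsection{General Case}

The only earlier proof of the general bound that we know is that of~\cite{HS}. For two neighboring spokes, it applies alphabet reduction to two blocks, passes to a subcode with a common pair of reduced alphabets, and accounts for codewords that collide. It then redoes the expectation calculation of~\cite{HSS} for a random word in two parts. All other pairs of spokes are reduced to neighboring ones through an appendix that analyzes the Hessian of a bivariate function. In the proof below, the only calculation concerns a single block, and neighboring spokes play no special role.

\subsubsection{Sources of the Techniques}

The ingredients of Lemma~\ref{lem:spoke} are known. It combines alphabet reduction with the insertion bound, as does \cite[Theorem~2.4]{HS}. The number of supersequences of a word was found by Levenshtein~\cite{Lev} and by Chv\'atal and Sankoff~\cite{CS}. We reprove the part that we need, by an encoding that also appears in \cite[Lemma~3]{PZ} and, as a retransmission strategy, in \cite[Lemma~2]{MPVW}.

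Lemma~\ref{lem:convex} extends the classical shortening argument, in which one keeps the codewords with the most popular prefix. Haeupler and Shahrasbi use shortening for their weaker, linear bound \cite[Theorem~2.2]{HS}. Our change is to keep those with the most popular \emph{corrupted} prefix. The quantity that makes this work is the reciprocal of a fractional packing number. For memoryless channels it goes back to Shannon~\cite{Sha}, and Elias~\cite{Eli} related it to list-decoding. Theorem~\ref{thm:capacity} is an analogue of Elias's result and uses the usual random coding argument.

\section{Outer Bound}\label{sec:outer}

For an integer $1\le k\le q$ and a real $\rho\ge0$, let
\[
g_k(\rho)=(1+\rho)\log\frac{k}{1+\rho}-\rho\log\frac{k-1}{\rho},
\qquad
P_k(\rho)=\left(\frac kq\,\rho,\ \ 1-\frac kq,\ \ \frac kq\,g_k(\rho)\right),
\]
where $g_k(0)=\log k$. The points $P_k(\rho)$ form the $k$-th spoke. Here $k$ is the size of the reduced alphabet and $\rho$ is the number of insertions per surviving symbol. For $k=1$ we take only $\rho=0$, since otherwise $g_1(\rho)=+\infty$ and there is nothing to prove.

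\begin{theorem}[{\cite[Theorems 2.4--2.6]{HS}}]\label{thm:main}
Let $0\le\alpha\le1$ and $(\gamma,\delta,r)=\alpha P_{k_0}(\rho_0)+(1-\alpha)P_{k_1}(\rho_1)$. Every family of $q$-ary codes that is $(\gamma,\delta,q^{o(n)})$-list-decodable has rate at most $r$.

In particular, let $0\le\delta\le1-\frac1q$, and put $d=\lfloor\delta q\rfloor$, $k=q-d$ and $\alpha=1-\delta q+d$. Then the rate is at most
\[
\alpha\,\frac kq\,g_k(\rho_0)+(1-\alpha)\,\frac{k-1}q\,g_{k-1}(\rho_1)
\]
for all $\rho_0,\rho_1\ge0$ with $\alpha\frac kq\rho_0+(1-\alpha)\frac{k-1}q\rho_1=\gamma$. Terms of weight zero are omitted.
\end{theorem}

\subsection{Convexity from the Pigeonhole Principle}

Let $p_n(\gamma,\delta)$ be the largest number $p$ with the following property: for every finite nonempty multiset of words in $[q]^n$, some word is $(\gamma,\delta)$-reached by at least a $p$ fraction of its members. Every word reaches itself, so $p_n\ge q^{-n}$. Put
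\[
E(\gamma,\delta)=\limsup_{n\to\infty}\frac1n\log\frac1{p_n(\gamma,\delta)}.
\]
A $(\gamma,\delta,L)$-list-decodable code $C\subseteq[q]^n$ satisfies $p_n|C|\le L$. Therefore
\begin{equation}\label{eq:rate}
\text{every $(\gamma,\delta,q^{o(n)})$-list-decodable family has rate at most $E(\gamma,\delta)$.}
\end{equation}

\begin{lemma}\label{lem:convex}
The function $E$ is convex.
\end{lemma}

\begin{proof}
Let $(\gamma,\delta)=\alpha(\gamma_0,\delta_0)+(1-\alpha)(\gamma_1,\delta_1)$ with $0<\alpha<1$. Given a multiset of words of length $n$, cut each member into a block of length $n_0=\lfloor\alpha n\rfloor$, a block of length $n_1=\lfloor(1-\alpha)n\rfloor$, and a remainder of at most one symbol.

Some word $z_0$ is $(\gamma_0,\delta_0)$-reached by at least a $p_{n_0}(\gamma_0,\delta_0)$ fraction of the first blocks. Keep only these members. Some word $z_1$ is $(\gamma_1,\delta_1)$-reached by at least a $p_{n_1}(\gamma_1,\delta_1)$ fraction of their second blocks. Keep only these, and among them those with the most popular remainder $z_2$. Every member that is left $(\gamma,\delta)$-reaches $z_0z_1z_2$, so
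\[
p_n(\gamma,\delta)\ \ge\ p_{n_0}(\gamma_0,\delta_0)\cdot p_{n_1}(\gamma_1,\delta_1)\cdot\frac1q .
\]
Taking logarithms and letting $n\to\infty$ gives $E(\gamma,\delta)\le\alpha E(\gamma_0,\delta_0)+(1-\alpha)E(\gamma_1,\delta_1)$.
\end{proof}

\subsection{The Spokes from Counting Supersequences}

\begin{lemma}\label{lem:spoke}
If $(\gamma,\delta,r)=P_k(\rho)$, then $E(\gamma,\delta)\le r$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil kn/q\rceil$ and $t=\lfloor\rho kn/q\rfloor$, so that $n-\ell\le\delta n$ and $t\le\gamma n$. Let $W$ be the set of words of length $\ell+t$ with at most $k$ distinct symbols. Then $|W|\le\binom qk k^{\ell+t}$.

Take any $x\in[q]^n$, and let $A\subseteq[q]$ consist of its $k$ most frequent symbols. They fill at least $\ell$ positions, so $x$ has a subsequence $y\in A^\ell$. Write $y$ in any $\ell$ of $\ell+t$ positions. Fill each other position with a symbol of $A$ that differs from the next symbol of $y$ to its right, or from $y_\ell$ if there is none. The chosen positions are then the leftmost occurrence of $y$ in the resulting word, so different choices give different words. Thus $x$ reaches at least $\binom{\ell+t}{t}(k-1)^t$ words of $W$, where $0^0=1$.

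As this holds for every $x$, averaging over $W$ gives
\[
p_n(\gamma,\delta)\ \ge\ \frac{\binom{\ell+t}{t}(k-1)^t}{\binom qk\,k^{\ell+t}}.
\]
By Stirling's formula, $\log\binom{\ell+t}{t}=\frac{kn}{q}\big((1+\rho)\log(1+\rho)-\rho\log\rho\big)+o(n)$, with $0\log0=0$. The logarithm of the right-hand side is therefore $-\frac{kn}{q}g_k(\rho)+o(n)=-rn+o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:spoke}, the spoke points lie on or above the graph of $E$. By Lemma~\ref{lem:convex}, so do their convex combinations. Now apply~\eqref{eq:rate}. The second statement is the case $k_0=k$, $k_1=k-1$, because $\alpha k+(1-\alpha)(k-1)=q(1-\delta)$.
\end{proof}

\subsection{The Best Convex Combination}

The proof of the outer bound is complete. In~\cite{HS}, the Hessian analysis also serves to show that neighboring spokes give the best bound, and a further calculation finds the best division of the insertions. We now derive both facts together.

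Fix $0\le\delta<1-\frac1q$, and let $k\ge2$ and $\alpha\in(0,1]$ be as in the second part of Theorem~\ref{thm:main}. For $0\le u\le1$ and $j\ge1$, put
\[
w_j=j-(j-1)u,\qquad
\sigma_j=\frac{(j-1)u}{w_j},\qquad
\Gamma(u)=\alpha\,\frac kq\,\sigma_k+(1-\alpha)\,\frac{k-1}q\,\sigma_{k-1}.
\]
The function $\Gamma$ is continuous and strictly increasing, and $\Gamma(0)=0$.

\begin{theorem}\label{thm:opt}
Let $0\le\delta<1-\frac1q$ and $0\le\gamma\le\Gamma(1)$, and let $u$ solve $\Gamma(u)=\gamma$. The least $r$ for which $(\gamma,\delta,r)$ is a convex combination of spoke points is
\begin{equation}\label{eq:opt}
\gamma\log u+\alpha\,\frac kq\log w_k+(1-\alpha)\,\frac{k-1}q\log w_{k-1}.
\end{equation}
It is attained by $\alpha P_k(\sigma_k)+(1-\alpha)P_{k-1}(\sigma_{k-1})$.
\end{theorem}

\begin{proof}
Every spoke point $P_j(\rho)$ satisfies
\begin{equation}\label{eq:tangent}
g_j(\rho)\ \ge\ \rho\log u+\log w_j,\qquad\text{with equality at }\rho=\sigma_j .
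\end{equation}
This is immediate if $\rho=0$ or $u=0$. Otherwise it is the concavity of the logarithm, applied to
\[
\frac{j}{1+\rho}=\frac1{1+\rho}\cdot w_j+\frac{\rho}{1+\rho}\cdot\frac{(j-1)u}{\rho}.
\]
The function $\phi(j)=\frac jq\log w_j$ of a real variable $j\ge1$ has second derivative $\frac{(1-u)(u+w_j)}{q\,w_j^2\ln q}\ge0$. So at every integer it lies on or above the line through its values at $k-1$ and $k$.

Now let $(\gamma,\delta,r)=\sum_i\lambda_iP_{j_i}(\rho_i)$ be a convex combination. Then $\sum_i\lambda_ij_i=q(1-\delta)=\alpha k+(1-\alpha)(k-1)$, and~\eqref{eq:tangent} gives
\[
r\ \ge\ \gamma\log u+\sum_i\lambda_i\phi(j_i)\ \ge\ \gamma\log u+\alpha\phi(k)+(1-\alpha)\phi(k-1).
\]
The stated combination has first coordinates $(\Gamma(u),\delta)=(\gamma,\delta)$ and makes both inequalities tight.
\end{proof}

After clearing denominators, the equation $\Gamma(u)=\gamma$ is at most quadratic, so~\eqref{eq:opt} is explicit. If $k\ge3$ and $\gamma>0$, then $(1+1/\sigma_j)(1-1/j)=1/u$ for both $j=k$ and $j=k-1$. This is the optimality condition of \cite[Theorem~2.7]{HS}.\footnote{The radical expression printed there appears to contain a misprint. In its notation $B=-A$, and $C>0$ when $k\ge3$ and $\gamma>0$, so the expression is negative.} For $q=2$ and $\delta=0$, expression~\eqref{eq:opt} appears, up to a change of variable, in \cite[Lemma~3.2]{CDR}. At $u=1$ it vanishes, so $R_q(\gamma,\delta)=0$ for all $\gamma\ge\Gamma(1)$. This is the impossibility half of the result of~\cite{GHS}.

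\section{Convexity of the Capacity via Random Codes}

Finally, we show that nothing was lost in passing from codes to multisets.

\begin{theorem}\label{thm:capacity}
For every $q\ge2$, $\gamma\ge0$ and $0\le\delta\le1$, we have $R_q(\gamma,\delta)=E(\gamma,\delta)$. In particular, the capacity for polynomial list size is a convex function of $(\gamma,\delta)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:rate}, $0\le R_q\le E$, so it suffices to achieve every rate $r$ with $0<r<E(\gamma,\delta)$. For infinitely many $n$ there is a multiset of words of length $n$ such that no word is reached by more than a $q^{-rn}$ fraction of its members. Draw $N=\lfloor q^{rn}\rfloor$ members uniformly and independently. A fixed word is reached by $n$ or more of the draws with probability at most $\binom Nn(q^{-rn})^n\le1/n!$.

Only $q^{O(n)}$ words have length at most $(1+\gamma)n$. So for large $n$ there is an outcome in which every word is reached by fewer than $n$ draws. In particular, no word is drawn $n$ times. The drawn words then form a $(\gamma,\delta,n)$-list-decodable code of size between $N/n$ and $N$, and these codes have rate $r$. Convexity follows from Lemma~\ref{lem:convex}.
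\end{proof}

Any improved outer bound at one point can therefore be combined with the spokes without reopening its proof. For example, Theorem~\ref{thm:main} gives $R_2(0,\delta)\le1-2\delta$ for $\delta\le\frac12$. Con, Doron and Ribeiro \cite[Theorem~1.4]{CDR} show that $R_2(0,\delta)\le1-h(\delta)+o(\delta)$ as $\delta\to0$, where $h$ is the binary entropy function. This is below $1-2\delta$ for all small $\delta>0$. Interpolating with $R_2(0,\frac12)=0$ gives $R_2(0,\delta)<1-2\delta$ on the whole interval $0<\delta<\frac12$.

\end{document}
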